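# Active Ranking beyond the Stochastic Regime, and When Parametric Assumptions Do Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many actively chosen noisy comparisons are needed to split $n$ items into sets of given sizes according to their Borda scores. Heckel, Shah, Ramchandran and Wainwright answered this question when all comparison probabilities are bounded away from zero and one, and showed that parametric assumptions then save at most logarithmic factors. We remove the restriction. For every comparison matrix and every partition, we determine up to constants the cost of ranking at fixed confidence without modeling assumptions. One algorithm, valid for all matrices, attains this cost up to logarithms on every Bradley–Terry–Luce and Thurstone instance, whatever its dynamic range. For total orderings it does so on every strongly stochastically transitive matrix. No algorithm can do so on all matrices: the best possible competitive ratio is $n^{2/3}$, up to logarithms, and our algorithm attains it. These results determine the value of a parametric assumption instance by instance. It can be negligible when probabilities are exponentially small, and it can be a factor of $n$.

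## 1 Introduction

Suppose that item $i$ beats item $j$ with an unknown probability $M_{ij}$, and that each comparison may be chosen in the light of earlier outcomes. The Borda scores
$$\tau_i=\frac1{n-1}\sum_{j\ne i}M_{ij}$$
define a ranking for any matrix $M$. Under the Bradley–Terry–Luce (BTL), Thurstone and strongly stochastically transitive (SST) models, it is the ranking that the model postulates.

Heckel et al. [1] gave an active ranking (AR) algorithm that needs no model. Up to logarithms it uses $F=\sum_i\Delta_i^{-2}$ comparisons, where the $\Delta_i$ are score gaps. They proved that this is optimal, even among algorithms that assume a parametric model, in the *stochastic regime*, where all $M_{ij}$ are bounded away from zero and one.

That regime excludes any population in which the best items nearly always beat the worst, such as a chess rating list. The paper [1] leaves open whether AR can be improved outside it, and asks for a parametric algorithm that is optimal in all regimes. It also gives a deterministic example in which sorting beats AR by a factor of $n$. This gain could come from the assumption or from an inefficiency of AR. To tell which, one must know what model-free ranking costs. We make three contributions.

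First, we identify that cost for every matrix (Theorem 1). For total orderings it is of order
$$G=\sum_i\Big(\frac{\bar\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big),\qquad \bar\sigma_i=\frac1{n-1}\sum_{j\neq i}\sqrt{M_{ij}M_{ji}}. \tag{1}$$
For general partitions it is a quantity $H\lesssim G$, defined by measuring gaps on the arcsine scale.

Second, we ask whether one algorithm can attain $H$ without knowing $M$. The obstacle is that opponents should be sampled in proportion to $\sqrt{M_{ij}M_{ji}}$, while the budget may be too small even to look at every pair. We attain $H$ on a class that contains the stochastic regime and all BTL and Thurstone matrices, and we attain $G$ on all SST matrices (Theorem 2). On arbitrary matrices we lose a factor $n^{2/3}$, and this is unavoidable (Theorem 3).

Third, we compare $H$ with the cost of ranking under a known parametric model (Theorem 4). In the example from [1], the gain turns out to be due to AR and not to the assumption.

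**Related work:** Approximate and coarse versions of score-based ranking are studied in [2, 3]. Nearly optimal top-$k$ and sorting algorithms that *assume* BTL or transitivity conditions appear in [4, 5, 6]; see also [7]. The upper bound in Theorem 4 is a small extension of these. The logarithmic factors in Gaussian best-arm identification were recently determined [8, 9], and general methods are optimal as the error probability tends to zero on a fixed instance [10]. Our concern is with polynomial factors at fixed confidence.

Chen et al. [11] obtained a competitive ratio of order $\sqrt n$ for *passive* top-$k$ ranking under SST. Beretta et al. [12] showed that finding the winner of a deterministic tournament takes $\Theta(\ell n)$ queries in the worst case, where $\ell$ is the winner's number of losses. The family in Theorem 3 resembles theirs, but has a margin that makes the winner cheap to verify.

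We use several known ideas: Neyman allocation [13], McNemar's use of discordant pairs [14], Birgé's geometric bins for monotone sequences [15], the pairing rules of [16, 17], and testing by betting [18].

**Organization:** Section 2 sets up the problem. Section 3 treats model-free ranking, and Section 4 compares it with parametric ranking. Section 5 contains the proofs, and Section 6 discusses what remains open.

## 2 Problem formulation and background

### 2.1 Pairwise probabilities, scores, and rankings

A comparison matrix has entries in $[0,1]$ with $M_{ij}+M_{ji}=1$ for all $i,j$. Fix $L\ge2$ and boundaries $1\le k_1<\dots<k_L=n$. The target partition consists of the set $S_1$ of the $k_1$ highest scoring items, the set $S_2$ of the next $k_2-k_1$, and so on. Let $\mathcal C$ be the set of matrices with no tie across a boundary.

Item $i$ is *above* item $k$ if it lies in an earlier set. Let $i^*$ be an item outside the set of $i$ whose score is nearest to $\tau_i$, and put $\Delta_i=|\tau_i-\tau_{i^*}|$. The partition is a *total ordering* if $L=n$. It is *$\beta$-central* if $\beta n\le k_1\le k_{L-1}\le(1-\beta)n$.

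We write $\sigma(p)=\sqrt{p(1-p)}$, and $\operatorname{av}_j$ for the average over the $n-1$ opponents $j$ of the item under discussion.

### 2.2 The active ranking problem

An algorithm chooses pairs sequentially and observes independent outcomes. Fix $\delta\in(0,1/8]$. An algorithm is *$\delta$-accurate* over a class if, for each matrix in the class, it returns the target partition with probability at least $1-\delta$. It is *model-free* if it is $\delta$-accurate over $\mathcal C$. Its sample complexity $Q(\mathcal A,M)$ is the least $T$ such that, with probability at least $1-\delta$, it returns the target partition within $T$ comparisons.

The symbols $c,C,\lesssim,\asymp$ refer to constants that depend at most on $\beta$ and on the $\kappa$ or $\Phi$ introduced below, when these occur in a statement. We write $\tilde O(X)$ for $X$ times a polynomial in $\log(nX/\delta)$.

### 2.3 Parametric and other structured models

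A *link* is a continuous, strictly increasing $\Phi:\mathbb R\to[0,1]$ with $\Phi(-x)=1-\Phi(x)$. Its parametric class consists of the matrices in $\mathcal C$ of the form $M_{ij}=\Phi(w_i-w_j)$. We put no bound on $w$. A link is *regular* if it is continuously differentiable and, for some $\kappa_0$,
$$0<\Phi'\le\kappa_0\,\Phi\log(e/\Phi).$$
The logistic (BTL) and Gaussian (Thurstone) links are regular.

A matrix is *SST* if the items can be ordered so that $M_{ij}\ge M_{kj}$ for all $j$ whenever $i$ precedes $k$. Every parametric matrix is SST, whatever its link.

For $\kappa\ge2$, a matrix is *$\kappa$-regular* if there is $w\in\mathbb R^n$ such that:

- **(R1)** If $w_j>w_k$, then $M_{jk}-\frac12\ge\min(w_j-w_k,1)/\kappa$.
- **(R2)** If $x\in[0,1]$ and $w_k\le w_j+x$, then $M_{ik}\ge M_{ij}^{1+\kappa x}/\kappa$ and $M_{ji}\ge M_{ki}^{1+\kappa x}/\kappa$ for all $i$.

This class contains three familiar families.

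1. *Matrices with all entries at least $1/\kappa$, transitive or not.* Take $w=0$.
2. *SST matrices with $|M_{jk}-\frac12|\ge1/\kappa$ for $j\ne k$, including deterministic orders.* Space the $w_i$ two apart.
3. *Parametric matrices with a regular link, for some $\kappa=\kappa(\Phi)$.* Condition (R1) holds because $\min_{[0,1]}\Phi'>0$. For (R2), the function $u=\log(e/\Phi)$ satisfies $|u'|\le\kappa_0u$. Hence $u(y-x)\le(1+\kappa_1x)u(y)$ for $x\in[0,1]$, where $\kappa_1=e^{\kappa_0}-1$. This gives $\Phi(y-x)\ge e^{-\kappa_1}\Phi(y)^{1+\kappa_1x}$.

## 3 Model-free ranking from pairwise comparisons

### 3.1 The complexity of an instance

The *angle* of a probability $p$ is $a(p)=\arcsin\sqrt p$. For real $x$, the *tilt* $\rho_x(p)$ is the probability whose angle is $a(p)+x$, clipped to $[0,\pi/2]$. Put
$$\tau_i(x)=\operatorname{av}_j\rho_x(M_{ij}).$$
Call $\varepsilon\in(0,\infty)^n$ *admissible* if $\tau_i(-\varepsilon_i)>\tau_k(\varepsilon_k)$ whenever $i$ is above $k$. Define
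$$H(M)=\inf\Big\{\sum_i\varepsilon_i^{-2}:\ \varepsilon\text{ admissible}\Big\}. \tag{2}$$

**Theorem 1.** *Let $M\in\mathcal C$.*

*(a) Every model-free algorithm has $Q(\mathcal A,M)\ge H(M)/200$.*

*(b) Some model-free algorithm, depending on $M$, has $Q(\mathcal A,M)\le CH(M)\log(1/\delta)$.*

The next result relates $H$ to the explicit quantities $F$ and $G$.

**Proposition 1.** *For every $M\in\mathcal C$ we have $n\lesssim H\lesssim G\lesssim F$, and each summand of $G$ is $O(H)$. For total orderings and for $\beta$-central partitions, $H\asymp G$.*

### 3.2 The algorithm

The algorithm has two components. The first keeps a confidence interval for each score, built by stratifying the opponents.

Let $\mathcal J$ be a partition of the opponents of $i$ into strata, with weights $\omega_J=|J|/(n-1)$. Given $B\ge1$ and $\Lambda\geq 1$, put $\eta=B^{-1/2}$. For each $J\in\mathcal J$, let $\hat p_J$ be the win rate of $i$ in $\lceil\Lambda B\rceil$ fresh comparisons against uniformly random members of $J$. The *stratified interval* is
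$$\Big[\sum_J\omega_J\,\rho_{-\eta}(\hat p_J),\ \sum_J\omega_J\,\rho_{\eta}(\hat p_J)\Big].$$
We use two stratifications.

- *Positional strata.* Given an ordering of the items, group the opponents on each side of $i$ by their distance from $i$: $\{1\},\{2,3\},\{4,\dots,7\}$, and so on.
- *Empirical strata,* available when $B\ge16n$. Put $\zeta=\sqrt{n/B}$, and let $\hat p_j$ be the win rate of $i$ in $\lceil\Lambda/\zeta^2\rceil$ comparisons with $j$. Group the opponents with $\hat p_j\le\frac12$ according to which of $[0,2\zeta),[2\zeta,4\zeta),[4\zeta,8\zeta),\dots$ contains $a(\hat p_j)$. Group the other opponents separately in the same way, using $a(1-\hat p_j)$.

**Algorithm 1 (Stratified race).** Run phases $t=\lceil\log_2n\rceil,\lceil\log_2n\rceil+1,\dots$, with $\Lambda=\log(28\cdot8^t/\delta)$. In phase $t$:

1. Order the items by merge sort, strongest first, deciding each question by a majority of $\lceil t^4\Lambda\rceil$ comparisons.
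2. Give each item a counter $B_i=0$ and the interval $[0,1]$.
3. Repeat the following at most $2^t$ times.
   - For each $\ell<L$, let $A_\ell$ be the $k_\ell$ items with the largest upper ends. Let $u_\ell\in A_\ell$ have the smallest lower end, and let $v_\ell\notin A_\ell$ have the largest upper end.
   - If for all $\ell$ the lower end of $u_\ell$ exceeds the upper end of $v_\ell$, return the partition defined by the $A_\ell$.
   - Otherwise choose an $\ell$ for which this fails, and add one to the counters of $u_\ell$ and $v_\ell$.
   - Whenever a counter reaches a power of two $B$, replace that item's interval by the intersection of its available stratified intervals.

The second component estimates score differences directly. Fix items $i\ne k$. A *game against $j\ne i$* consists of comparing $i$ with $j$ and comparing $k$ with $j$. When $j=k$, the second comparison is instead a fresh comparison of $k$ with $i$. The game is *decisive* if exactly one of $i,k$ wins its own comparison. Its sign is $+1$ if that item is $i$, and $-1$ if it is $k$.

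A *$\mu$-trial* draws $j\ne i$ uniformly and plays one game against $j$. If the game is not decisive, the trial returns $Z=0$. Otherwise it keeps playing against the same $j$ until
$$(\text{number of games})\times(\text{number of decisive games})\ge\mu^2. \tag{3}$$
It then returns the average sign $Z$ of the decisive games.

Rule (3) imitates Neyman allocation but spends effort only on opponents that have revealed themselves as noisy. Most noisy opponents may never be noticed. Under SST this costs little, because all entrywise differences between two rows have the same sign.

A *betting test at level $\alpha$* observes i.i.d. variables $Y_1,Y_2,\dots\in[-\frac12,\frac12]$ and stops when $\prod_s(1+Y_s)\ge1/\alpha$.

**Algorithm 2 (Duels).** A *$\gamma$-duel* of $(i,k)$, for $\gamma\in(0,1]$, runs two betting tests on independent $\mu$-trials for each $\mu\in\{1,2,4,\dots,2^{\lceil\log_2(1/\gamma)\rceil}\}$:

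- a "yes" test with $Y=(Z-\gamma)/36$;
- a "no" test with $Y=(3\gamma-Z)/36$.

The tests share a total level $\alpha$ equally and advance in turn, one comparison at a time. The first to stop gives the answer. To rank the items, run the selection procedure of Lemma 5(b) below, answering its $m$-th query by a duel with $\alpha=\delta/(8m^2)$.

Let $\mathcal A^*$ alternate between Algorithms 1 and 2, one comparison at a time, and return the first output. Its only inputs are the boundaries and $\delta$.

### 3.3 Guarantees and optimality

**Theorem 2.** *The algorithm $\mathcal A^*$ is model-free. For $M\in\mathcal C$:*

*(a) If $M$ is $\kappa$-regular, then $Q(\mathcal A^*,M)=\tilde O(H)$.*

*(b) If $M$ is SST, then $Q(\mathcal A^*,M)=\tilde O(G)$. For total orderings and central partitions this is $\tilde O(H)$.*

*(c) In all cases, $Q(\mathcal A^*,M)=\tilde O(\min\{F,\ n^{2/3}H\})$.*

Structure in $M$ affects only the running time. It is never needed for correctness, and the algorithm is not told the link or $\kappa$. The exponent in part (c) cannot be lowered.

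**Theorem 3.** *Consider top-1 identification, with $n$ sufficiently large. For every model-free algorithm $\mathcal A$ there is $M\in\mathcal C$ with*
$$H(M)\le39n\qquad\text{and}\qquad Q(\mathcal A,M)\ge cn^{5/3}.$$
*Moreover, another model-free algorithm has sample complexity $\tilde O(n)$ on every relabeling of this $M$.*

The last statement shows that the gap does not come from a competitor that knows the labels. The instance optimality proved in [1] therefore extends far beyond the stochastic regime, but it cannot extend to all matrices.

## 4 When parametric assumptions help

For a parametric matrix with parameter $w$, let $g_i$ be the smaller of $1$ and the distance from $w_i$ to the nearest parameter in another set. Put
$$P(M)=\sum_ig_i^{-2}.$$

**Theorem 4.** *Let $\Phi$ be a regular link.*

*(a) Every algorithm that is $\delta$-accurate over the parametric class of $\Phi$ has $Q(\mathcal A,M)\ge cP(M)$ for every $M$ in that class.*

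*(b) One such algorithm has $Q(\mathcal A,M)=\tilde O(P(M))$ for every $M$ in that class.*

By Theorems 1, 2(a) and 4, **assuming a regular parametric model saves exactly the factor $H(M)/P(M)$, up to logarithms.** This holds for every partition and every $w$, and each of the two costs is attained by a single algorithm. Theorems 1(b) and 4(a) also give $P\lesssim H$.

**Evenly spaced items.** Take the BTL model with $w_i=\xi(n-i)$ and $\xi\ge1/n$. Then
$$(n-1)(\tau_i-\tau_{i+1})=\Phi(\xi(n-i))-\Phi(-\xi i)\asymp1.$$
Since $\sigma(\Phi(x))\asymp e^{-|x|/2}$, we have $n\bar\sigma_i\lesssim1/\xi$, with a matching lower bound when $\xi\le1$. Proposition 1 and $P\lesssim H$ give the following orders.

| Task | $F$ (AR algorithm) | $H$ (model-free) | $P$ (parametric) |
|---|---|---|---|
| Top-$k$, any $k$ | $n^2$ | $\xi^{-2}+n$, up to $\log n$ | $\xi^{-2}+n$ |
| Total ordering | $n^3$ | $n\xi^{-2}+n^2$ | $n\xi^{-2}+n$ |

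The example in [1] is top-1 identification with $\xi\to\infty$. For that task the assumption saves at most logarithmic factors, for every $\xi$ in this range. For total orderings the same holds up to $\xi\asymp n^{-1/2}$, where the smallest probability is already $e^{-\Theta(\sqrt n)}$. The saving then grows to a factor of $n$.

**Many rare upsets.** Take BTL with $w_1=g\in(0,n^{-1/2}]$, $w_2=0$ and $w_j=-\log n$ for $j\ge3$, and seek the top item. For $i\le2$ we have $\Delta_i\asymp g/n$ and $\bar\sigma_i\asymp n^{-1/2}$. The other gaps are of order one. Hence $H\asymp n/g^2$, whereas $P\asymp1/g^2$. A model-free algorithm must measure the leaders' rare losses to weak opponents, and a parametric algorithm can ignore them.

## 5 Proofs

Since $\rho_x(p)=1-\rho_{-x}(1-p)$, transposing $M$ exchanges upward and downward tilts. We use this symmetry throughout.

### 5.1 Auxiliary lemmas

**Lemma 1.** *Let $p\in[0,1]$ and $x\ge0$.*

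*(a) $p-\rho_{-x}(p)\le2x\sigma(p)+x^2p$.*

*(b) If $x\le a(p)$, then $p-\rho_{-x}(p)\ge x(\sigma(p)+x)/5$.*

*Proof.* For $x\le a=a(p)$,
$$p-\rho_{-x}(p)=\sin x\,\sin(2a-x)=\sigma(p)\sin2x+(2p-1)\sin^2x.$$
This gives (a); for $x>a$, replace $x$ by $a$.

For (b), we have $x\le2a-x\le\pi-x$, so $\sin(2a-x)\ge\sin x$. Also $2a-x\in[a,2a]$, so concavity gives $\sin(2a-x)\ge\frac12\sin2a=\sigma(p)$. Average these two bounds, and use $\sin x\ge2x/\pi$ and $2/\pi^2>1/5$. ∎

Write $\lambda_i=\min(\tau_i,1-\tau_i)$ and $\sigma_{ij}=\sigma(M_{ij})$.

**Lemma 2.** *Let $\varepsilon$ be admissible. Then all $\varepsilon_i<\pi/2$. If $i$ is above $k$, then*
$$\tau_i\le8(\tau_i-\tau_k)\varepsilon_i^{-2},\qquad1-\tau_k\le8(\tau_i-\tau_k)\varepsilon_k^{-2}. \tag{4}$$
*For every $i$ and every $\zeta>0$,*
$$\lambda_i\le8\Delta_i\varepsilon_i^{-2},\qquad\Delta_i^{-1}\le8(\varepsilon_i^{-2}+\varepsilon_{i^*}^{-2}), \tag{5}$$
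$$\bar\sigma_i\le\sqrt{\Delta_i}+5\Delta_i/\varepsilon_i,\qquad\operatorname{av}_j\min(\sigma_{ij}^2,\zeta\sigma_{ij})\le\Delta_i+5\zeta\Delta_i/\varepsilon_i. \tag{6}$$

*Proof.* Let $i$ be above $k$. Admissibility forces $\tau_i(-\varepsilon_i)>0$ and $\tau_k(\varepsilon_k)<1$, so $\varepsilon_i,\varepsilon_k<\pi/2$.

Let $U=\{j\ne i:a(M_{ij})\ge\varepsilon_i\}$. The downward tilt sends the entries outside $U$ to zero. By Lemma 1(b),
$$\operatorname{av}_j\big[M_{ij}1_{j\notin U}\big]+\frac{\varepsilon_i}5\operatorname{av}_j\big[(\sigma_{ij}+\varepsilon_i)1_{j\in U}\big]\le\tau_i-\tau_i(-\varepsilon_i)\le\tau_i-\tau_k. \tag{7}$$
Hence $\tau_i\le(\tau_i-\tau_k)(1+5\varepsilon_i^{-2})$. Since $\varepsilon_i^2<3$, this is the first half of (4), and the second half is symmetric.

Apply (4) to the pair $\{i,i^*\}$. The inequality for $i$ gives the first half of (5), and the sum of the two inequalities gives the second.

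For (6), assume by symmetry that $i$ is above $i^*$, and take $k=i^*$ in (7). Bound the terms in $U$ directly. Outside $U$, use $\sigma_{ij}^2\le M_{ij}$ and Jensen's inequality. ∎

We also use Landau's observation [19] that any $m$ items have total score at least $\binom m2/(n-1)$. Together with its mirror image, it gives
$$\#\{i:\tau_i\le y\}\le2ny+1,\qquad\#\{i:1-\tau_i\le y\}\le2ny+1. \tag{8}$$

The next two lemmas are standard.

**Lemma 3.** *A randomized procedure observes a bounded number of binary outcomes, under one of two laws. Suppose that along every transcript the conditional success probabilities satisfy $\sum_s(a(p_s)-a(p_s'))^2\le v$. Then the two transcript laws have total variation distance at most $\sqrt v$.*

*Proof.* The Hellinger affinity of step $s$ is $\cos(a(p_s)-a(p_s'))$. By backward induction, the affinity $A$ of the transcript laws is at least the smallest product of these cosines along a transcript. Thus $A\ge1-v/2$. The total variation distance is at most $\sqrt{2(1-A)}$. ∎

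We apply Lemma 3 together with the following *tie principle*. Cut off a model-free algorithm after a fixed number of comparisons, and let $M'$ be any comparison matrix with $\tau_i'\le\tau_k'$. Under $M'$, the algorithm places $i$ above $k$ with probability at most $\delta$. Indeed, this probability is continuous in the matrix, and $M'$ is a limit of matrices in $\mathcal C$ with $\tau_i<\tau_k$. The same argument applies within a parametric class.

**Lemma 4.** *Let $T$ be the stopping time of a betting test at level $\alpha\le1$. If $\mathbb EY\le0$, then $\mathbb P(T<\infty)\le\alpha$. If $\mathbb EY-2\mathbb EY^2\ge\nu>0$, then $\mathbb Ee^{\nu T}\le2/\alpha$.*

*Proof.* Let $\Pi_s$ be the running product. The first claim is Ville's inequality for nonnegative supermartingales. For the second, $(1+y)^{-1}\le1-y+2y^2$ on $[-\frac12,\frac12]$, so $e^{\nu s}/\Pi_s$ is a supermartingale. Since $\Pi_{s\wedge T}\le2/\alpha$, we get $\mathbb Ee^{\nu(s\wedge T)}\le2/\alpha$. Let $s\to\infty$. ∎

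For the last lemma, let the items have real values $x_i$, with no tie across a boundary. Let $g_i$ be the smaller of $1$ and the distance from $x_i$ to the nearest value in another set. An answer to a *$\gamma$-query* about $(i,k)$ is *correct* if it is "yes" and $x_i-x_k>\gamma$, or "no" and $x_i-x_k<3\gamma$. Part (a) below follows [20], and part (b) follows the pivot method of [6].

**Lemma 5.** *(a) Suppose that in each decision of merge sort, the item put first has value at least that of the other item minus $\gamma$. Then $x_k\le x_j+\gamma\lceil\log_2n\rceil$ whenever $j$ precedes $k$ in the output.*

*(b) There is a procedure that finds the partition whenever its queries are answered correctly. In that case each query can be charged to one of its two items, so that item $i$ is charged $O(\log^2n\cdot\log(2/g_i))$ queries, each with $cg_i/\log n\le\gamma\le1$.*

*Proof.* (a) When a merge outputs $j$, the head of the other list has value at most $x_j+\gamma$. Each level of merging therefore adds at most $\gamma$ to the error.

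(b) First consider one boundary. Keep a set $A$ of undecided items, of which exactly $m$ belong to the top set. If $m\in\{0,|A|\}$, finish. Otherwise run the next of the rounds $\gamma=1,\frac12,\frac14,\dots$, as follows.

Merge sort $A$ using queries at scale $\gamma/(3\lceil\log_2n\rceil)$, putting the first item of a pair first exactly when the answer is "yes". Charge each query to the item that it outputs. By (a), the resulting order has error at most $\gamma$. Let $u,v$ be the items in positions $m,m+1$. Accept $i\ne v$ if the $\gamma$-query about $(i,v)$ says "yes". Reject $i\ne u$ if the $\gamma$-query about $(u,i)$ says "yes". Charge these queries to $i$.

An accepted item has a larger value than all $|A|-m$ items from $v$ onward, so it belongs to the top set. Conversely, one of the first $m+1$ items is not in the top set. Thus each top item $i\in A$ has $x_i-x_v\ge g_i-\gamma$, and is accepted once $4\gamma\le g_i$. Rejection is symmetric. Item $i$ therefore takes part only in rounds with $\gamma>g_i/8$.

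For several boundaries, split at the median boundary and recurse. Each item takes part in $O(\log n)$ splits, and its gap in each is at least $g_i$. ∎

### 5.2 Proof of Proposition 1

The bound $\varepsilon_i<\pi/2$ gives $H\gtrsim n$. By Lemma 1(a), a tilt of size $\varepsilon_i=\min\{\Delta_i/(10\bar\sigma_i),\sqrt{\Delta_i/5}\}$ moves $\tau_i$ by at most $2\Delta_i/5$. This vector is admissible, so $H\le100G$. Clearly $G\le2F$.

For any admissible $\varepsilon$, the first half of (6) shows that the $i$-th summand of $G$ is $O(\varepsilon_i^{-2}+\Delta_i^{-1})$. By (5), that summand is $O(H)$. It remains to show that $\sum_i\Delta_i^{-1}\lesssim\sum_i\varepsilon_i^{-2}$ in the two special cases.

For a total ordering, each item equals $i^*$ for at most two items $i$, so we may sum (5). For a $\beta$-central partition, (8) shows that an item above another has score at least $\beta/2$, and an item below another has score at most $1-\beta/2$. Then (4) gives $\Delta_i^{-1}\le16\beta^{-1}\varepsilon_i^{-2}$. ∎

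### 5.3 Proof of Theorem 1(a)

Assume that $T=Q(\mathcal A,M)$ is finite, and cut off the algorithm after $T$ comparisons. Let $N_i$ be any positive upper bound on the expected number of comparisons involving $i$. We claim that $\varepsilon_i=(100N_i)^{-1/2}$ is admissible. Since the expectations sum to at most $2T$, this gives $H\le200T$.

Suppose instead that $i$ is above $k$ and $\tau_i(-\varepsilon_i)\le\tau_k(\varepsilon_k)$. Define
$$M'_{ij}=\rho_{-\varepsilon_i}(M_{ij}),\quad M'_{kj}=\rho_{\varepsilon_k}(M_{kj})\quad(j\ne i,k),\qquad M'_{ik}=\rho_{-\max(\varepsilon_i,\varepsilon_k)}(M_{ik}).$$
Adjust the transposed entries accordingly and leave the rest unchanged. Then $\tau_i'\le\tau_k'$.

Abort the run before item $i$ is involved in more than $8N_i$ comparisons, or item $k$ in more than $8N_k$. Lemma 3 applies with $v=16/100$, so the two transcript laws are within distance $0.4$.

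Consider the event that the run returns the partition of $M$ without being aborted. Under $M$ it has probability at least $1-\delta-\frac14\ge\frac58$, by Markov's inequality. Under $M'$ it has probability at most $\frac18$, by the tie principle. This is a contradiction. ∎

### 5.4 Proof of Theorem 1(b)

Choose an admissible $\varepsilon$ with $\sum_i\varepsilon_i^{-2}\le2H$. For $i\notin S_L$, the set $U$ from the proof of Lemma 2 is nonempty. Put $v_j=\sigma_{ij}+\varepsilon_i$. Draw $j\in U$ with probability proportional to $v_j$, let $X$ indicate that $i$ beats $j$, and set
$$Y=\frac{\varepsilon_i}{25}\Big(\frac{X-M_{ij}}{v_j}+\frac{\varepsilon_i}5\Big)\in\big[-\tfrac12,\tfrac12\big].$$
Run a betting test at level $\delta/2$ on independent copies of $Y$.

If the true matrix $M'$ has $\tau_i'\le\tau_i(-\varepsilon_i)$, then Lemma 1(b) gives $\sum_UM'_{ij}\le\sum_U(M_{ij}-\varepsilon_iv_j/5)$, so $\mathbb EY\le0$. Under $M$, we have $\mathbb EY=\varepsilon_i^2/125$ and $\mathbb EY^2\le1.1\,\varepsilon_i^2/625$. Lemma 4 then applies with $\nu=\varepsilon_i^2/250$.

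Run the mirror-image test for each $k\notin S_1$. Return the partition of $M$ if all the tests stop. Alternate these tests with Algorithm 1, and take the first output. Section 5.5 shows that Algorithm 1 fails with probability at most $\delta/2$ on every matrix in $\mathcal C$.

If $M'$ has a different partition, then $\tau_i'\le\tau_k'$ for some $i$ that is above $k$ under $M$. By admissibility, $\tau_i'\le\tau_i(-\varepsilon_i)$ or $\tau_k'\ge\tau_k(\varepsilon_k)$. The corresponding test stops with probability at most $\delta/2$. The combined algorithm is therefore model-free.

Under $M$, let the tests have lengths $T_r$ and rates $\nu_r$, and put $V=\sum_r1/\nu_r\le1000H$. Jensen's inequality and Lemma 4 give $\mathbb E\exp(\sum_rT_r/V)\le4/\delta$. Thus $\sum_rT_r\le V\log(8/\delta^2)$ with probability at least $1-\delta/2$. ∎

### 5.5 Proof of Theorem 2

We first analyze Algorithm 1, which yields parts (a) and (c), and then Algorithm 2, which yields part (b). Each analysis excludes an event of probability at most $\delta/2$, outside which that component gives no wrong output. Algorithm 1 also terminates outside its excluded event, so $\mathcal A^*$ is model-free.

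#### 5.5.1 Correctness and cost of the race

Let $\hat p$ be the mean of $N$ independent Bernoulli($p$) variables. Chernoff's bound and the inequalities $\mathrm{KL}(q,p)\ge-2\log\cos(a(q)-a(p))\ge(a(q)-a(p))^2$ give
$$\mathbb P\big(|a(\hat p)-a(p)|>\sqrt{\Lambda/N}\big)\le2e^{-\Lambda}.$$
Phase $t$ forms at most $7\cdot4^t$ such means, each from fresh comparisons. With probability at least $1-\delta/2$, none of them deviates in this way in any phase. We work on this event. Every interval then contains its score, so any output is correct.

Fix $i$, write $p_j=M_{ij}$, and let $\bar q_J$ denote the average of a vector $q$ over $J$. The lower end of a stratified interval is at least $\sum_J\omega_J\rho_{-2\eta}(\bar p_J)$. Tilts are monotone. So by Lemma 1(a), for every $q$ with $0\le q_j\le p_j$,
$$\text{lower end}\ \ge\ \operatorname{av}_jq_j-4\eta\sum_J\omega_J\sigma(\bar q_J)-4\eta^2\operatorname{av}_jq_j. \tag{9}$$

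Each stratification has $O(t)$ strata, so an update at counter value $B$ costs $O(Bt\Lambda)$ comparisons. Including the sort, phases up to $t$ cost $O(2^tt^5\Lambda)$ in total.

**Lemma 6.** *For each boundary, fix a threshold $\theta_\ell$ strictly between the scores on its two sides. Let $b_i\ge1$. Suppose that in phase $t$, every interval computed for item $i$ with $B\ge b_i$ avoids all the thresholds. If $2^t\ge2\sum_ib_i$, then the phase returns a partition.*

*Proof.* We claim that whenever $u=u_\ell$ and $v=v_\ell$ are chosen, one of their intervals contains $\theta=\theta_\ell$. Suppose that the interval of $v$ does not.

If it lies below $\theta$, then $A_\ell$ consists of the true top $k_\ell$ items. The upper end of $u$ then exceeds $\theta$. The lower end of $u$ is at most the upper end of $v$, which is below $\theta$.

If it lies above $\theta$, then $v$ is a top item outside $A_\ell$. Some item of $A_\ell$ then has score below $\theta$, so the lower end of $u$ is below $\theta$. The upper end of $u$ is at least that of $v$, which exceeds $\theta$.

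This proves the claim. Each step thus increments the counter of an item whose interval contains a threshold. That happens fewer than $2b_i$ times for item $i$. ∎

#### 5.5.2 Proof of part (a)

Choose an admissible $\varepsilon$ with $h=\sum_i\varepsilon_i^{-2}\le2H$. By admissibility, there are thresholds that avoid every interval $[\tau_i(-\varepsilon_i),\tau_i(\varepsilon_i)]$. Consider any phase with $t\ge\kappa$ and $2^t\ge h$. We show that the positional interval of $i$ lies within $[\tau_i(-\varepsilon_i),\tau_i(\varepsilon_i)]$ once $B\ge C\varepsilon_i^{-2}$. Lemma 6 then proves (a). By symmetry it suffices to treat the lower end.

*The row is nearly monotone.* Each estimate used in the sort is accurate to $t^{-2}$. By (R1) and Lemma 5(a), $w_k\le w_j+\kappa/t$ whenever $j$ precedes $k$. Put $K^2=\kappa4^{\kappa^2}$. For such $j,k$, condition (R2) gives
$$\sqrt{p_j}\le\max\{K\sqrt{p_k},\,2^{-t}\},\qquad\sqrt{1-p_k}\le\max\{K\sqrt{1-p_j},\,2^{-t}\}. \tag{10}$$
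Since $p_i=\frac12$, opponents after $i$ have $p_j\ge1/(2K^2)$, and opponents before $i$ have $1-p_j\ge1/(2K^2)$. Also $\sin\varepsilon_i\ge\frac2\pi2^{-t/2}>2^{-t}$.

*Discarding the small entries.* Let $W$ be the shortest final segment of the ordered opponents that contains all opponents after $i$ and all $j\neq i$ with $a(p_j)\ge\varepsilon_i$. By (10), each $j\in W$ satisfies
$$a(p_j)\ge\sqrt{p_j}\ge\min\{\sin\varepsilon_i,2^{-1/2}\}/K\ge\varepsilon',\qquad\text{where }\varepsilon'=\varepsilon_i/(3K).$$
Set $q_j=p_j1_{j\in W}$ and $v_j=(\sigma(p_j)+\varepsilon')1_{j\in W}$. The tilt by $-\varepsilon_i$ sends the entries outside $W$ to zero, so Lemma 1(b) gives
$$\tau_i(-\varepsilon_i)\le\operatorname{av}_jq_j-\frac{\varepsilon'}5\operatorname{av}_jv_j. \tag{11}$$

*Comparing neighboring strata.* A stratum adjacent to $i$ is a singleton $\{j\}$, and $\sigma(q_j)\le v_j$. For any other stratum $J$, let $J'$ be the next stratum toward $i$, so that $|J|\le2|J'|$. We claim that $\sigma(\bar q_J)\le3K^2v_k$ for all $k\in J'$.

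Suppose that $J$ lies before $i$. We may assume that $\bar q_J>0$, and then $J'\subseteq W$. We have $\sigma(\bar q_J)\le\max_{j\in J}\sqrt{p_j}$. The claim follows from (10), together with $\sqrt{p_k}\le\sqrt2K\sigma(p_k)$ and $2^{-t}\le3K\varepsilon'$. If $J$ lies after $i$, then $J\cup J'\subseteq W$, and the same argument applies to $1-p$.

Summing over strata gives $\sum_J\omega_J\sigma(\bar q_J)\le7K^2\operatorname{av}_jv_j$. Also $q_j\le v_j/\varepsilon'$. By (9), the lower end is at least
$$\operatorname{av}_jq_j-\big(28K^2\eta+4\eta^2/\varepsilon'\big)\operatorname{av}_jv_j.$$
By (11), this is at least $\tau_i(-\varepsilon_i)$ once $\eta\le\varepsilon'/(160K^2)$. ∎

#### 5.5.3 Proof of part (c)

Keep $\varepsilon$ and $h$ as above. Place each threshold midway between the two scores at its boundary. An interval avoids the thresholds if both its ends are at distance less than $\Delta_i/2$ from $\tau_i$. By (9) with $q=p$, and its mirror image, these distances are at most
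$$4\eta\sum_J\omega_J\sigma(\bar p_J)+4\eta^2. \tag{12}$$

*Positional strata.* By concavity of $\sigma$, the sum in (12) is at most $\sqrt{\lambda_i}$. Thus $B\ge C(\lambda_i\Delta_i^{-2}+\Delta_i^{-1})$ suffices. With Lemma 6, this proves termination and the bound $\tilde O(F)$.

*Empirical strata.* By symmetry consider the opponents with $\hat p_j\le\frac12$. They have $a(p_j)\le\pi/4+\zeta<\pi/3$, and hence $\sigma(p_j)\ge\frac12\sqrt{p_j}\ge a(p_j)/\pi$.

In a stratum with range $[y,2y)$ and $y\ge2\zeta$, all true angles lie in $[y/2,5y/2]$. Hence $\sigma(\bar p_J)\le5y/2\le16\sigma(p_j)$ for each $j\in J$. These strata contribute $O(\bar\sigma_i)$ to the sum.

In the stratum with range $[0,2\zeta)$ we have $\sigma_{ij}\le3\zeta$, so $p_j\le12\min(\sigma_{ij}^2,\zeta\sigma_{ij})$. This stratum contributes at most
$$\sqrt{\omega_J\bar p_J}\le\big(12\operatorname{av}_j\min(\sigma_{ij}^2,\zeta\sigma_{ij})\big)^{1/2}.$$

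By (6), the quantity (12) is therefore at most a constant times
$$\eta\Delta_i/\varepsilon_i+\eta\sqrt{\Delta_i}+\eta\sqrt{\zeta\Delta_i/\varepsilon_i}+\eta^2.$$
Recall that $\zeta=\eta\sqrt n$, and that empirical strata require $B\ge16n$. Taking the better of the two stratifications, we may apply Lemma 6 with
$$b_i=C\Big(\varepsilon_i^{-2}+\Delta_i^{-1}+n^{1/3}(\Delta_i\varepsilon_i)^{-2/3}+\min\{n,\lambda_i\Delta_i^{-2}\}\Big).$$

*Summing over items.* By (5), an item with $\lambda_i>n^{-1/2}$ has $\Delta_i^{-1}\le8\sqrt n\,\varepsilon_i^{-2}$. By (8), there are at most $6\sqrt n$ other items, and each has $\Delta_i^{-1}\le8h$. Thus $\sum_i\Delta_i^{-1}\le56\sqrt n\,h$. Hölder's inequality then gives
$$n^{1/3}\sum_i(\Delta_i\varepsilon_i)^{-2/3}\le n^{1/3}\Big(\sum_i\Delta_i^{-1}\Big)^{2/3}h^{1/3}\lesssim n^{2/3}h.$$
Finally, if $\lambda_i>n^{-1/3}$, then (5) gives
$$\min\{n,\lambda_i\Delta_i^{-2}\}\le\sqrt{n\lambda_i}/\Delta_i\le8n^{2/3}\varepsilon_i^{-2}.$$
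There are at most $6n^{2/3}$ other items, and each contributes at most $n\lesssim h$. Hence $\sum_ib_i\lesssim n^{2/3}H$. ∎

#### 5.5.4 Proof of part (b)

Fix $i,k$. Let $p_j$ and $q_j$ be their respective winning probabilities in a game against $j$. As $j$ ranges over the items other than $i$, these run through the off-diagonal entries of rows $i$ and $k$. Put
$$d=\tau_i-\tau_k=\operatorname{av}_j(p_j-q_j),\qquad r_j=p_j+q_j-2p_jq_j,\qquad R=\operatorname{av}_j\sqrt{r_j}.$$
Here $r_j$ is the probability of a decisive game.

**Lemma 7.** *For any matrix and any integer $\mu\ge1$, a $\mu$-trial satisfies*
$$\mathbb EZ=d,\qquad\mathbb EZ^2\le\operatorname{av}_j|p_j-q_j|+3R/\mu.$$
*It plays at most $\mu^2$ games, and at most $1+3\mu R$ in expectation.*

*Proof.* Fix $j$ with $r=r_j>0$, and condition on the first game being decisive. Let the trial end with $T$ games, of which $m$ are decisive. Clearly $T\le\mu^2$.

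Put $b=\lceil\mu\sqrt r\rceil$. Rule (3) is met once there have been at least $b$ decisive games and at least $\mu^2/b$ games. Therefore
$$\mathbb ET\le1+\frac{b-1}r+\frac{\mu^2}b\le\frac{3\mu}{\sqrt r},\qquad\mathbb E\frac1m\le\frac{\mathbb ET}{\mu^2}\le\frac3{\mu\sqrt r}.$$

The stopping rule depends only on which games are decisive. Given that pattern, the signs are independent with mean $z=(p_j-q_j)/r$. So $Z$ has conditional mean $z$ and conditional second moment at most $z^2+1/m$. Multiply by $r$, use $rz^2\le|p_j-q_j|$, and average over $j$. ∎

By Lemmas 4 and 7, on any matrix a $\gamma$-duel gives an incorrect answer to the $\gamma$-query for the values $x=\tau$ with probability at most $\alpha$.

Now let $M$ be SST. The differences $p_j-q_j$ have a common sign, so $\operatorname{av}_j|p_j-q_j|=|d|$. If $d\ge2\gamma$, consider the "yes" tests and put $g=d-\gamma$. Otherwise consider the "no" tests and put $g=3\gamma-d$. In both cases
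$$\max(\gamma,|d|/2)\le g\le4.$$

Since $R\le1$, one of these tests has $R/g\le\mu\le1+2R/g$. For that test $\mathbb EZ^2\le5g$, so
$$\mathbb EY=g/36,\qquad\mathbb EY^2\le(5g+g^2)/36^2\le g/144.$$
Lemma 4 applies with $\nu=g/72$. With probability at least $1-\alpha/2$, the test stops within $N=O(g^{-1}\log(2/(\alpha\gamma)))$ trials.

By Lemma 7 and Chernoff's bound, the first $N$ trials play $O(N(1+\mu R)+\mu^2\log(2/\alpha))$ games, with probability at least $1-\alpha/2$. Up to the logarithm, this is $O(g^{-1}+R^2g^{-2})$.

The identity $r_j=2\sigma(p_j)^2+(q_j-p_j)(1-2p_j)$ gives $R\le\sqrt2\,\bar\sigma_i+\sqrt{|d|}$, and the same bound holds with $\bar\sigma_k$. A duel runs $O(\log(2/\gamma))$ tests. So with probability at least $1-\alpha$ it costs at most
$$C\Big(\frac{\min(\bar\sigma_i,\bar\sigma_k)^2}{\gamma^2}+\frac1\gamma\Big)\log^2\frac2{\alpha\gamma}.$$

The excluded events of all duels have total probability at most $\sum_m2\delta/(8m^2)<\delta/2$. Summing the costs with the charging scheme of Lemma 5(b) gives $\tilde O(G)$. The last sentence of part (b) follows from Proposition 1. ∎

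### 5.6 Proof of Theorem 3

**The family.** Let $d=\lfloor n^{1/3}\rfloor$, $m=d^2$ and $N=\lfloor n/2\rfloor$. Call the last $N$ items the *pool*. Start from the deterministic matrix in which $i$ beats $j$ whenever $i<j$. For each $i\le2m$, reverse the outcomes between $i$ and a subset $A_i$ of the pool, where
$$|A_1|=2m-d,\qquad|A_i|=2m-i+1\quad(2\le i\le2m).$$
For large $n$, item 1 has $2m-d$ losses, every other item has at least $2m$, and every item $i>4m$ has at least $4m$.

**The bound on $H$.** Take $\varepsilon_1^2=d/(3n)$, take $\varepsilon_i^2=d/(8m)$ for $2\le i\le4m$, and take $\varepsilon_i^2=\frac14$ otherwise. Tilting a deterministic row upward by $x$ multiplies its number of losses by $\cos^2x$. Tilting it downward multiplies its number of wins by the same factor.

After the downward tilt, item 1 has at most $2m-2d/3$ losses. After the upward tilts, every other item has at least $2m-d/2$. The vector is therefore admissible, and
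$$H\le3n/d+32d^3+4n\le39n.$$

**The lower bound.** Let $T$ be the maximum of $Q(\mathcal A,M)$ over the family. We may assume that $T$ is finite, and cut off $\mathcal A$ there. Draw the sets $A_i$ independently and uniformly.

Fix $2\le i\le m+1$, so that $u=|A_i|\in[m,2m]$. A *probe* is a comparison of $i$ with a pool item that it has not met before. We claim that the expected number of probes exceeds $N/1024$. Summing over $i$ then gives $T\ge mN/1024\ge cn^{5/3}$.

Suppose that the claim fails. Abort the run before it makes more than $N/64$ probes, or as soon as it has found at least $m/2$ members of $A_i$. By Markov's inequality, the first cause has probability at most $1/16$. So does the second, because $N/64$ probes find at most $m/32$ members in expectation. Hence, with probability at least $3/4$, the run returns item 1 without being aborted.

As the alternative law, draw $A_i$ uniformly of size $u-d$. Items $i$ and 1 then tie, so the same event has probability at most $1/8$.

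Condition on the other sets. Only probes distinguish the two laws. After $s$ probes that found $f<m/2$ members, the next probe finds a member with probability
$$\frac{u-f}{N-s}\qquad\text{or}\qquad\frac{u-d-f}{N-s}.$$
For large $n$, both numbers lie in $[m/(4N),\frac12]$, and they differ by at most $2d/N$. Since $a'(p)=1/(2\sigma(p))$, the squared difference of their angles is at most $8d^2/(mN)=8/N$. Lemma 3 applies with $v=1/8$. This is a contradiction, because $\sqrt{1/8}<\frac34-\frac18$.

**Relabelings.** Fix $M$ in the family, and suppose that its items have been permuted. Estimate all scores to within $1/10$, using $O(n\log(n/\delta))$ comparisons and failing with probability at most $\delta/2$.

For large $n$, the items with estimate above $3/4$ include the original items $1,\dots,2m$ and no pool item. They form a transitive tournament, so merge sort identifies the first $2m$ items. All the remaining items also form a transitive tournament, and a second sort identifies them.

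Now run the algorithm of Theorem 1(b), with tolerance $\delta/2$, for the relabeled matrix so obtained. That algorithm is model-free whatever labeling is supplied to it. On every relabeling of $M$, the total cost is $\tilde O(n)$. ∎

### 5.7 Proof of Theorem 4

(a) The derivative $(a\circ\Phi)'=\Phi'/(2\sigma(\Phi))$ is even. On the negative axis it is at most $\kappa_0\sqrt\Phi\log(e/\Phi)$, so it is bounded.

Move $w_i$ to the nearest parameter in another set. This creates a tie and affects only comparisons involving $i$. It changes their angles by at most $Cg_i$, since no angle can change by more than $\pi/2$.

Define $N_i$ as in Section 5.3, and abort before item $i$ is involved in more than $8N_i$ comparisons. The original partition is returned with probability at least $3/4$ under $M$, and at most $1/8$ under the alternative. Lemma 3 gives $8N_i(Cg_i)^2\ge(5/8)^2$. Sum over $i$.

(b) For $\gamma\le1$ we have $\Phi(3\gamma)-\Phi(\gamma)\ge c\gamma$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2/\alpha))$ direct comparisons of $i$ and $k$ answer a $\gamma$-query for the values $x=w$, with error probability at most $\alpha$. Apply Lemma 5(b), using $\alpha=\delta/(2m^2)$ for the $m$-th query. ∎

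## 6 Discussion

The quantity $H$ gives the cost of model-free active ranking for every comparison matrix. One algorithm attains it, up to logarithms, across the standard parametric models and the whole stochastic regime. On arbitrary matrices that algorithm has the best possible competitive ratio, again up to logarithms. The examples in Section 4 show that extreme probabilities alone do not make a parametric assumption valuable. Its value is the ratio $H/P$, which depends on the whole matrix and on the partition sought.

Two questions remain. For SST matrices that are not regular, and for partitions such as top-1, our bound $G$ can exceed $H$. We do not know the best competitive ratio in that case. We have also not optimized the logarithmic factors or the dependence on $\kappa$, and the two parts of Theorem 1 differ by a factor $\log(1/\delta)$.
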